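# How Far Does an Approximate Denoising Frame Transfer Across Noise Levels?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent characterization shows that a frame which exactly diagonalizes all Jacobians of a Gaussian Bayes denoiser at one noise level does so at every level, and makes the clean coordinates independent. We prove a stable version with optimal rates. If the mean off-diagonal Jacobian defect is at most $\varepsilon$ at noise level $t$, then at level $s$ it is at most $\varepsilon^{\theta}$ up to logarithmic factors, where $\theta=\min\{s^2/t^2,t^2/s^2\}$. This holds for every data distribution, with constants depending only on the dimension and $s/t$. With finite variance, the clean law is also within $O(1/\sqrt{\log(1/\varepsilon)})$ of an independent-component law in Wasserstein distance. When no frame is given, a small mean Jacobian commutator produces one, with transfer exponent $\theta/2$. Both exponents and the Wasserstein rate are optimal. Clean total correlation admits no stability bound, even in the best frame.

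## 1 Introduction

A frame fitted to a denoiser at one noise level is never exact, and its error is usually measured by averaging over noisy inputs. We study the resulting question: *how much does a small average error at one noise level reveal about other noise levels and about the data?*

Let $Y_t=X+tG$, where $G\sim\mathcal N(0,I_n)$ is independent of $X$, and let $f_t^\star(y)=\mathbb E[X\mid Y_t=y]$. For a matrix $U\in\mathbb R^{n\times k}$ with orthonormal columns, put $\mathcal A_U=\{UDU^\top:D\text{ diagonal}\}$. Anonymous (2026, Theorem 3.1) proves, for finite-variance $X$ and any one $t>0$, that

$$
Df_t^\star(y)\in\mathcal A_U\ \text{ for all }y
\quad\Longleftrightarrow\quad
X=b+U\Psi, \tag{1}
$$

where $b\perp\operatorname{range}(U)$ and $\Psi$ has independent coordinates. We call such laws *independent-component laws*. It follows that $U$ works at every noise level.

That argument passes through exact deconvolution and gives no bound when the Jacobian condition is only approximate. The same paper shows that clean total correlation is unstable in a prescribed frame. It leaves open quantitative stability after optimizing over frames.

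**Two obstacles to stability.** Dependence can escape detection at level $t$ in two ways. Fine oscillations are erased by the noise and reappear at lower levels. Distant clusters are almost never confused, so their arrangement affects the Jacobian only at higher levels. Our main theorem shows that, in fixed dimension, these two mechanisms determine the worst-case transfer exponent over all distributions.

**Contributions.**

1. **Stable one-noise characterization.** We replace the exact, all-input hypothesis in (1) by an approximate, average one. We obtain a distribution-free Hölder bound at every other noise level and a Wasserstein bound for the clean law. Rank-deficient frames are included.
2. **A quantitative commutation certificate.** One average commutator at one level yields a single frame for which both conclusions hold.
3. **Matching limits.** The Hölder exponents and the Wasserstein rate cannot be improved, even after optimizing over frames. The frame-optimized stability question has a positive answer in Wasserstein distance and a negative answer in total correlation.

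## 2 Related Work

**Exact separability.** Diagonal Hessians are a classical criterion for factorization and source separation (Lin, 1997; Yeredor, 2000; Theis, 2004). The closest work is Anonymous (2026), which proves (1), its cross-noise consequence, and an exact commutation certificate. We use that paper's setting. Our oscillatory examples are taken or adapted from its Proposition 4.2.

**Approximate independence.** Lacker et al. (2022, Theorem 1.1) bound the relative entropy of the best product approximation to a strongly log-concave law by its mixed log-density derivatives. Arnese & Lacker (2026) prove approximate independence of typical low-dimensional marginals under log-concavity or variance inequalities. These results have much better dimension dependence than ours, but require structure on the law and do not compare noise levels. Our transfer bound assumes no density, moment bound, or functional inequality.

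**Heat flow and deconvolution.** Hölder stability for linear evolution equations run backward is classical (Agmon & Nirenberg, 1963), and logarithmic Wasserstein rates are familiar in Gaussian deconvolution (Dedecker & Michel, 2013). Our defect is nonlinear in the density, and it can be small when the density is far from every product, so these linear estimates do not apply directly. We borrow three devices: conditioning on an extra Gaussian observation (Guo et al., 2005; Eldan, 2013), a logarithmic derivative bound of the type in Hamilton (1993), and the sparse tensor expansion of Smolyak (1963).

**Almost commuting matrices.** Approximate commutation implies approximate joint diagonalization (Bernstein, 1971; Pearcy & Shields, 1979; Glashoff & Bronstein, 2013). We use an elementary spectral-gap argument from this tradition and claim no novelty for that step.

## 3 Approximate One-Noise Geometry Controls Every Noise Level

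Bayes' formula gives a posterior with Gaussian tails for every law $P$ of $X$. The Jacobian

$$
J_t(y):=Df_t^\star(y)=t^{-2}\operatorname{Cov}(X\mid Y_t=y)=\operatorname{Cov}(G\mid Y_t=y) \tag{2}
$$

is therefore always defined. All matrix norms and distances below are Frobenius.

**The frame defect.** For $U\in\mathbb R^{n\times k}$ with orthonormal columns $u_1,\dots,u_k$, define

$$
\mathcal D_U(t):=\mathbb E\operatorname{dist}\big(J_t(Y_t),\mathcal A_U\big).
$$

By (2), $\mathcal D_U(t)\le\mathbb E\operatorname{tr}J_t(Y_t)\le n$. A uniform or root-mean-square bound on the distance implies the same bound on $\mathcal D_U(t)$.

When $\operatorname{Var}(X):=\mathbb E|X-\mathbb EX|^2$ is finite, let $Q_U$ be the law of $(I-UU^\top)\mathbb EX+U\Psi$. Here the $\Psi_i$ are independent, and $\Psi_i$ has the law of $u_i^\top X$.

**Theorem 3.1 (Stable one-noise characterization).** *Let $P$ be any probability law on $\mathbb R^n$. Suppose that $\mathcal D_U(t)\le\varepsilon$ for some $t>0$ and $0<\varepsilon\le1/e$.*

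*(i) For every $s>0$,*

$$
\mathcal D_U(s)\le C\,\varepsilon^{\theta}\log^{C}(1/\varepsilon),
\qquad
\theta=\min\Big\{\frac{s^2}{t^2},\frac{t^2}{s^2}\Big\}, \tag{3}
$$

*where $C$ depends only on $n$ and $s/t$.*

*(ii) If $\operatorname{Var}(X)<\infty$, then the 1-Wasserstein distance satisfies*

$$
W_1(P,Q_U)\le C_n\,\frac{t+\operatorname{Var}(X)/t}{\sqrt{\log(1/\varepsilon)}}. \tag{4}
$$

Letting $\varepsilon\downarrow0$ in (4) recovers the nontrivial implication of (1). The same limit in (3) recovers exact sharing of the frame.

The proof of (i) first reduces to laws concentrated in a ball of logarithmic radius (Appendix A). For $s>t$, the density-weighted off-diagonal Hessian solves a heat equation with a potential. Diffusion absorbs half of that potential in an energy estimate, which gives the exponent $t^2/s^2$ (Appendix B).

For $s<t$, we compare the noisy density with the product of its coordinate slices through a given input. The comparison is valid only on boxes where the density stays large enough. We construct a deconvolution formula that uses just those boxes, with higher frequencies assigned to longer sides (Appendix C). Part (ii) follows by analytic continuation from one such comparison (Appendix D).

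**Finding the frame.** Let $Y_t'$ be an independent copy of $Y_t$, and define

$$
\mathcal C(t):=\mathbb E\big\|[J_t(Y_t),J_t(Y_t')]\big\|,
\qquad [A,B]=AB-BA.
$$

**Corollary 3.2 (Quantitative commutation certificate).** *If $\mathcal C(t)\le\varepsilon$ with $0<\varepsilon\le1/e$, there is $V\in O(n)$, depending only on the law of $J_t(Y_t)$, such that*

$$
\mathcal D_V(s)\le C\,\varepsilon^{\theta/2}\log^C(1/\varepsilon)
\qquad\text{for every }s>0,
$$

*with $C=C(n,s/t)$. If $\operatorname{Var}(X)<\infty$, then (4) also holds with $U=V$.*

No eigenvalue gap or non-Gaussianity is needed, because the frame is not required to be unique. The proof is in Appendix E.

## 4 Sharpness and Limits

Throughout this section $n\ge2$. The proofs are in Appendix F.

**The transfer exponents.** One family of laws shows that both $\theta$ and $\theta/2$ are optimal, even if a new frame may be fitted at the target level.

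**Proposition 4.1 (Optimal exponents).** *Fix $s\ne t$. There are a constant $C$ and a sequence of laws, with associated numbers $\varepsilon\to0$, such that*

$$
\max_{V\in O(n)}\mathcal D_V(t)\le\varepsilon,\qquad
\mathcal C(t)\le\varepsilon^2,\qquad
\min_U\mathcal D_U(s)\ge\frac{\varepsilon^\theta}{\log^C(1/\varepsilon)}.
$$

For $s>t$ the laws have three distant atoms. For $s<t$ they are Gaussians modulated by two plane waves.

**The clean law.** The bound (4) is sharp jointly in the defect and the variance.

**Proposition 4.2 (Optimal Wasserstein rate).** *For all sufficiently small $\varepsilon$ and all $1\le M\le\log(1/\varepsilon)$, there is a law $P$ with $\operatorname{Var}(X)\le M$, $\max_{V\in O(n)}\mathcal D_V(1)\le\varepsilon$ and $\mathcal C(1)\le\varepsilon$, such that every independent-component law $Q$ satisfies*

$$
W_1(P,Q)\ge \frac{c_nM}{\sqrt{\log(1/\varepsilon)}}.
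$$

Wasserstein distance cannot be replaced by total correlation $\mathrm{TC}$, the KL divergence from a law to the product of its marginals. Fix $0<\lambda<1$ and let $X_m\in\mathbb R^2$ have density

$$
\frac1{2\pi}e^{-|x|^2/2}\big[1+\lambda\sin(mx_1)\sin(mx_2)\big].
$$

Anonymous (2026, Proposition 4.2) shows that, for each $t>0$, its Jacobians converge uniformly in $y$ to $(1+t^2)^{-1}I$ as $m\to\infty$. Hence $\mathcal C(t)$ and $\max_V\mathcal D_V(t)$ tend to zero, while the variance is constant. That paper leaves unresolved whether a rotation can remove the clean dependence.

**Proposition 4.3 (No frame-optimized stability in total correlation).** *For these laws,*

$$
\liminf_{m\to\infty}\ \inf_{V\in O(2)}\mathrm{TC}(V^\top X_m)>0.
$$

**The dimension.** Some dependence on $n$ is unavoidable in a bound valid for all laws.

**Proposition 4.4 (Dimension dependence).** *For $s>t$, the constant $C$ in (3) cannot be chosen independently of $n$.*

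## 5 Discussion and Conclusion

An approximately diagonalizing frame at one noise level remains approximately diagonalizing at every other level, for any data distribution. The ratio of the noise variances gives the exact worst-case exponent. At zero noise, a logarithmic Wasserstein guarantee survives, while a total-correlation guarantee fails in every frame.

The results concern exact Bayes denoisers and the small-defect regime in fixed dimension. Our constants grow quickly with $n$, and we have not optimized the logarithmic factor in (3). Sharpness refers to the mean defect $\mathcal D_U$, and other norms may have other exponents. Finally, (3) controls Jacobians rather than the excess risk of a coordinatewise denoiser.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A Localization and the Proof of Theorem 3.1(i)

### A.1 Conventions and pointwise estimates

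Rescale so that $t=1$. Complete $U$ to an orthogonal matrix and rotate so that this matrix is $I$. We index noise levels by their variance $\tau$ and put $\sigma=s^2\ne1$, since the case $s=t$ is trivial.

Let $\mu$ be the law of $X$, and write $\varphi(x)=e^{-|x|^2/2}$ in any dimension. Set

$$
p_\tau(y)=\int e^{-|y-x|^2/(2\tau)}\mu(dx)\in(0,1],
\qquad \ell_\tau=\log p_\tau,\qquad H_\tau=\nabla^2\ell_\tau .
$$

We omit the subscript when $\tau=1$. Since $J_{\sqrt\tau}=I+\tau H_\tau$, we have $H_\tau\succeq-I/\tau$ and

$$
d_\mu(\tau):=\mathcal D_I(\sqrt\tau)
=\tau(2\pi\tau)^{-n/2}\int p_\tau\|\operatorname{off}H_\tau\|\,dy,
$$

where $\operatorname{off}$ denotes the off-diagonal part. For $S\subseteq\{1,\dots,n\}$, write $\partial_S=\prod_{i\in S}\partial_i$.

Let $L\ge L_0$ be a large parameter. **The notation $A\lesssim B$ means $A\le CL^CB$.** The constants $C$ and $L_0$ depend only on $n$ and $\sigma$, and are uniform for $\sigma$ in compact subsets of $(0,\infty)\setminus\{1\}$.

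**Lemma A.1 (Posterior moments).** *Let $\mathbb E_y$ denote posterior expectation at a variance $\tau$ between $1$ and $\sigma$. Then*

$$
\mathbb E_y|X-y|^2\le2\tau\log(1/p_\tau(y)).
$$

*For every multi-index $\alpha$ of order $j\ge1$,*

$$
\mathbb E_y|X-y|^j+|\partial^\alpha\ell_\tau(y)|
\le C_j\big(1+\log(1/p_\tau(y))\big)^{j/2}.
$$

*Proof.* Bayes' formula gives $\mathbb E_ye^{|X-y|^2/(2\tau)}=1/p_\tau(y)$, so Jensen's inequality proves the first claim. By Markov's inequality, $|X-y|^2/(2\tau)$ exceeds $\log(1/p_\tau(y))+v$ with posterior probability at most $e^{-v}$. This gives the higher moments. The derivative bounds follow by differentiating

$$
\ell_\tau(y+w)=\ell_\tau(y)-\frac{|w|^2}{2\tau}+\log\mathbb E_ye^{w\cdot(X-y)/\tau} \tag{5}
$$

at $w=0$. ∎

We will combine this lemma with the elementary bound

$$
x(1+\log(1/x))^j\le C_j\,\lambda(1+\log(1/\lambda))^j
\qquad(0<x\le\lambda\le1,\ j\ge0). \tag{6}
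$$

**Lemma A.2 (From average to pointwise control).** *If $d_\mu(1)\le\delta$ and $e^{-L}\le\delta\le1$, then*

$$
p(y)\,|\partial_S\ell(y)|\lesssim\delta
\qquad\text{for all }y\text{ and all }S\text{ with }|S|\ge2.
$$

*Proof.* If $p(y)\le\delta$, use Lemma A.1 and (6).

Otherwise put $\xi=|X-y|/\sqrt L$. Jensen's inequality gives $\mathbb E_ye^{\xi^2/2}\le p(y)^{-1/L}\le e$. For $w\in\mathbb C^n$ with $|w|\le1/(10\sqrt L)$,

$$
\big|\mathbb E_ye^{w\cdot(X-y)}-1\big|
\le\mathbb E_y(e^{\xi/10}-1)
\le\tfrac1{10}\mathbb E_ye^{\xi}
\le\tfrac1{10}e^{3/2}<\tfrac12 .
$$

Thus the last term in (5) is holomorphic and bounded by $1$ on this ball. At its real points, $p(y+w)\ge p(y)/3$.

Choose distinct $i,j\in S$, and let $g(w)=H_{ij}\big(y+w/(60\sqrt{nL})\big)$. By Cauchy's estimates, $g$ is holomorphic and bounded by $CL$ on the polydisc of radius $3$. The hypothesis gives

$$
\int_{[-1,1]^n}|g|\lesssim\delta/p(y).
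$$

Truncate the Taylor series of $g$ to degree $N=\lceil L\rceil$ in each variable. The error on $[-1,1]^n$ is at most $CL3^{-N}\lesssim\delta$, so the truncation obeys the same integral bound.

Every univariate polynomial $F$ of degree at most $N$ satisfies

$$
|F(0)|+|F'(0)|\le CN^4\int_{-1}^1|F|.
$$

To see this, expand in Legendre polynomials, which satisfy $|P_j|\le1$ and $|P_j'|\le j^2$ on $[-1,1]$. Applying the inequality in each variable gives $|\partial_{S\setminus\{i,j\}}g(0)|\lesssim\delta/p(y)$. Undoing the rescaling costs only a power of $L$. ∎

### A.2 The localized estimate

**Proposition A.3.** *Suppose that $e^{-L}\le\delta\le1$, $d_\mu(1)\le\delta$, and $\mu(|x|>L^2)\le\delta^2$. Then*

$$
d_\mu(\sigma)\lesssim\delta^{\min\{\sigma,1/\sigma\}}.
$$

Appendices B and C prove the cases $\sigma>1$ and $\sigma<1$. Both use the following consequences of the tail hypothesis. Let $\Omega=\{|y|\le2L^2\}$. For $\tau$ between $1$ and $\sigma$,

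$$
\sup_{\Omega^c}p\le2\delta,\qquad
\int_{\Omega^c}p_\tau\le C\delta^2,\qquad
\int_{\Omega^c}p_\tau\|\operatorname{off}H_\tau\|\le C\delta. \tag{7}
$$

The first two bounds follow by splitting $\mu$ at $|x|=L^2$ and using Gaussian tails. The third follows from the second by Cauchy–Schwarz, because (2) gives $\mathbb E\|J_{\sqrt\tau}(Y_{\sqrt\tau})\|^2\le\mathbb E|G|^4$.

### A.3 Removing the tail hypothesis

Take $L=\log(1/\varepsilon)$. We may assume that $L$ is large, since $\mathcal D_U\le n$. Also $d_\mu(1)\le\mathcal D_U(1)\le\varepsilon$.

Introduce an extra observation $Z=X+\sqrt L\,G'$ with independent standard Gaussian noise. Let $\mu_Z$ be the conditional law of $X-Z$ given $Z$. For $\tau\in\{1,\sigma\}$, define $v_\tau$ by

$$
1/v_\tau=1/\tau-1/L.
$$

Observing both $Z$ and $Y'=X+\sqrt{v_\tau}\,G$ gives the same posterior as observing $\tau(Z/L+Y'/v_\tau)$. This statistic is $X$ plus independent Gaussian noise of variance $\tau$. Since the defect is translation invariant, (2) gives

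$$
\mathbb E\,d_{\mu_Z}(v_\tau)=\frac{\tau}{v_\tau}\,d_\mu(\tau). \tag{8}
$$

Put

$$
\delta_Z=\varepsilon+d_{\mu_Z}(v_1)+\mu_Z(|x|>L^2)^{1/2}.
$$

Then $\delta_Z\ge e^{-L}$ and

$$
\mathbb E\delta_Z\le2\varepsilon+\mathbb P(|G'|^2>L^3)^{1/2}\le3\varepsilon.
$$

Rescale $\mu_Z$ by $v_1^{-1/2}<1$, which preserves its tail bound. Proposition A.3, at variance ratio $v_\sigma/v_1=\sigma+O(1/L)$, gives

$$
d_{\mu_Z}(v_\sigma)\lesssim\delta_Z^{\theta'},
\qquad \theta'=\theta+O(1/L),\quad 0<\theta'<1.
$$

If $\delta_Z>1$, this bound is trivial. By (8), Jensen's inequality, and $\varepsilon^{-1/L}=e$,

$$
d_\mu(\sigma)\lesssim(3\varepsilon)^{\theta'}\lesssim\varepsilon^\theta .
$$

This proves (3) when $k=n$.

### A.4 Rank-deficient frames

For $i>k$, put $m_i(\tau)=\mathbb E\operatorname{Var}(X_i\mid Y_{\sqrt\tau})$. The identity

$$
\operatorname{dist}(J,\mathcal A_U)^2=\|\operatorname{off}J\|^2+\sum_{i>k}J_{ii}^2
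$$

shows that $m_i(1)\le\varepsilon$. It also shows that it suffices to prove $m_i(\sigma)\lesssim\varepsilon^\theta$. For $\sigma<1$, this holds because minimum mean-square error increases with the noise.

For $\sigma>1$, let $\rho=\sqrt{2L}$, and let $g(y)$ be the projection of $[f_1^\star(y)]_i$ onto $[y_i-\rho,y_i+\rho]$. Use $g(X+W)$ to estimate $X_i$, where $W\sim\mathcal N(0,\sigma I)$.

On $\{|W|\le\rho\}$, the projection does not increase the error. There the density of $W$ is at most $e^{\rho^2(1-1/\sigma)/2}=\varepsilon^{1/\sigma-1}$ times the standard Gaussian density. On the complement, the error is at most $2|W|$. Hence

$$
m_i(\sigma)\le\varepsilon^{1/\sigma-1}m_i(1)+4\,\mathbb E\big[|W|^2\mathbf 1_{|W|>\rho}\big]
\lesssim\varepsilon^{1/\sigma}.
$$

This completes the deduction of Theorem 3.1(i) from Proposition A.3. ∎

## B Transfer to Higher Noise

We prove Proposition A.3 for $\sigma>1$. The heat equation gives

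$$
\partial_\tau p_\tau=\tfrac12\Delta p_\tau+\tfrac n{2\tau}p_\tau,
\qquad
\partial_\tau H_\tau=\tfrac12\Delta H_\tau+\nabla\ell_\tau\cdot\nabla H_\tau+H_\tau^2 .
$$

Fix a coordinate $i$ and put $B_\tau=p_\tau[H_\tau,e_ie_i^\top]$. This matrix is antisymmetric, and $\|B_\tau\|^2=2p_\tau^2\sum_{j\ne i}(H_\tau)_{ij}^2$. Using $[H^2,E]=H[H,E]+[H,E]H$, we obtain

$$
\partial_\tau B_\tau=\tfrac12\Delta B_\tau+H_\tau B_\tau+B_\tau H_\tau+\tfrac n{2\tau}B_\tau . \tag{9}
$$

Let $\mathcal E(\tau)=\int\|B_\tau\|^2dy$ for $1\le\tau\le\sigma$. By Lemma A.1, every integrand below is bounded by $Cp_\tau^2(1+\log(1/p_\tau))^C\le C'p_\sigma$. This justifies differentiation under the integral and integration by parts. Lemma A.2 gives

$$
\mathcal E(1)\le\sup\|B_1\|\int\|B_1\|\lesssim\delta^2.
$$

**The energy inequality.** At a fixed point, use an orthonormal eigenbasis of $H_\tau$, whose eigenvalues satisfy $h_a\ge-1$. The diagonal of $B_\tau$ vanishes in this basis, so

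$$
\langle B_\tau,H_\tau B_\tau+B_\tau H_\tau\rangle
=\sum_{a\ne b}(h_a+h_b)(B_\tau)_{ab}^2
\le(\Delta\ell_\tau+n)\|B_\tau\|^2 .
$$

Thus (9) implies

$$
\mathcal E'\le-\int\|\nabla B_\tau\|^2+2\int\Delta\ell_\tau\,\|B_\tau\|^2+3n\mathcal E .
$$

Integrate one of the two copies of the middle integral by parts:

$$
\int\Delta\ell_\tau\,\|B_\tau\|^2
=-2\int\langle B_\tau,\nabla\ell_\tau\cdot\nabla B_\tau\rangle
\le\int\|\nabla B_\tau\|^2+\int|\nabla\ell_\tau|^2\|B_\tau\|^2 .
$$

The terms containing $\nabla B_\tau$ cancel. Lemma A.1 bounds the remaining coefficient:

$$
\Delta\ell_\tau+|\nabla\ell_\tau|^2
=\frac{\Delta p_\tau}{p_\tau}
=\frac{\mathbb E_y|X-y|^2}{\tau^2}-\frac n\tau
\le\frac2\tau\log\frac1{p_\tau}.
$$

Therefore

$$
\mathcal E'\le\frac2\tau\int\log(1/p_\tau)\,\|B_\tau\|^2+3n\mathcal E. \tag{10}
$$

**Integration in the noise level.** Put $\Lambda=\log(1/\delta)\le L$. On $\{p_\tau\ge e^{-\Lambda/\tau}\}$, the logarithm in (10) is at most $\Lambda/\tau$.

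On the complementary set, the integrand is at most $Cp_\tau^2(1+\log(1/p_\tau))^3$. Its integral over that set is $\lesssim e^{-2\Lambda/\tau}$, by (6) inside $\Omega$ and by (7) outside. Hence

$$
\mathcal E'\le\Big(\frac{2\Lambda}{\tau^2}+3n\Big)\mathcal E+CL^Ce^{-2\Lambda/\tau}.
$$

The function $F=e^{2\Lambda/\tau}\mathcal E$ satisfies $F'\le3nF+CL^C$ and $F(1)\lesssim1$. Grönwall's inequality gives $\mathcal E(\sigma)\lesssim\delta^{2/\sigma}$.

Apply Cauchy–Schwarz on $\Omega$, sum over $i$, and use (7) on $\Omega^c$. The result is $d_\mu(\sigma)\lesssim\delta^{1/\sigma}$. ∎

## C Transfer to Lower Noise

We prove Proposition A.3 for $\sigma<1$. By (7), it suffices to show that

$$
p_\sigma(y)\,|(H_\sigma)_{ij}(y)|\lesssim\delta^\sigma
\qquad(y\in\mathbb R^n,\ i\ne j). \tag{11}
$$

### C.1 Deconvolution on an interval

Let $\nu$ be a finite positive measure on $\mathbb R$ such that $q=\nu*\varphi$ satisfies $q(0)=1$. For a compact interval $I\ni0$, we measure a function $\phi$ in two ways.

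First, $\|\phi\|_{I,0}$ is the infimum of $\omega(I)$ over positive measures $\omega$ such that

$$
|\phi(x)|\le\int_I\frac{\varphi(z-x)}{q(z)}\,\omega(dz)
\qquad\text{for all }x.
$$

Second, $\|\phi\|_{I,1}$ is the infimum of $|\alpha|+\int_I|\beta|$ over representations

$$
\phi(x)=\alpha\varphi(x)+\int_I\beta(z)\,q(z)\,\partial_z\Big(\frac{\varphi(z-x)}{q(z)}\Big)dz
\qquad\text{for all }x. \tag{12}
$$

Both quantities are subadditive in $\phi$, and neither increases when $I$ is enlarged.

Let $\psi(x)$ be $e^{-x^2/(2\sigma)}$ or $xe^{-x^2/(2\sigma)}$. Since $|\psi|\le C\varphi$, a point mass at $0$ shows that $\|\psi\|_{I,0}\le C$.

**Lemma C.1.** *Let $I=[a,b]\ni0$ have length at most $4L^2$. Suppose that $\lambda\le q\le M$ on $I$, that $q(a)=q(b)=\lambda$, and that $M/\lambda\le e^L$. Put $A=(M/\lambda)^{1-\sigma}$. There is a function $\widetilde\psi$ with*

$$
\|\widetilde\psi\|_{I,1}\lesssim A,
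\qquad
\|\psi-\widetilde\psi\|_{I,0}\lesssim A\lambda .
$$

*Proof.* Let $K$ have Fourier transform $\widehat\psi/\widehat\varphi$ on $\{\xi^2\le2\log(M/\lambda)\}$, and zero elsewhere. Since $|\widehat\psi(\xi)|\le C(1+|\xi|)e^{-\sigma\xi^2/2}$, Fourier inversion gives

$$
\|K\|_\infty\lesssim A,
\qquad
\|K*\varphi-\psi\|_\infty\le C(\lambda/M)^\sigma=CA\lambda/M .
$$

For every subinterval $I'=[a',b']\subseteq I$ and every $x$, we claim that

$$
\Big|\int_{I'}K(z)\varphi(z-x)\,dz-\psi(x)\mathbf 1_{I'}(x)\Big|
\lesssim A\Big[\varphi(a'-x)+\varphi(b'-x)+\frac\lambda M\int_{I'}\varphi(z-x)\,dz\Big]. \tag{13}
$$

For $x\notin I'$, use the tail bound $\int_v^\infty\varphi\le C\varphi(v)$, valid for $v\ge0$. For $x\in I'$, extend the integral on the left to $\mathbb R$ using the same tail bound. Then use the estimate for $K*\varphi-\psi$, together with

$$
1\le C\Big[\int_{I'}\varphi(z-x)\,dz+\varphi(a'-x)+\varphi(b'-x)\Big].
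$$

This proves (13).

Define $\widetilde\psi(x)=\int_IK(z)\varphi(z-x)\,dz$. Since $0\in I$, we have $|\psi(x)|\le C[\varphi(a-x)+\varphi(b-x)]$ outside $I$. Combine this with (13) for $I'=I$. It gives the bound on $\|\psi-\widetilde\psi\|_{I,0}$, with $\omega$ equal to $CL^CA\lambda$ times the sum of Lebesgue measure on $I$ and unit masses at $a$ and $b$.

For the other bound, let $z\in[0,b]$ and integrate (13), with $I'=[z,b]$, against $\nu$. On this interval $|\psi(x)|\le C\varphi(z-x)$. Therefore

$$
\Big|\int_z^bKq\Big|\lesssim A\big[q(z)+\lambda+\lambda|I|\big]\lesssim Aq(z).
$$

Likewise, $|\int_a^zKq|\lesssim Aq(z)$ for $z\in[a,0]$. With $v(z)=\varphi(z-x)/q(z)$, integration by parts gives

$$
\widetilde\psi(x)=\varphi(x)\int_IKq
+\int_0^bv'(z)\Big(\int_z^bKq\Big)dz
-\int_a^0v'(z)\Big(\int_a^zKq\Big)dz .
$$

This is a representation (12) with $|\alpha|+\int_I|\beta|\lesssim A$. ∎

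### C.2 Product approximation on adapted boxes

Translate the input in (11) to $0$. Put $p_*=p(0)$ and $\eta=L^{C_1}\delta$, where $C_1\ge1$ is chosen below. If $p_*<\eta$, then

$$
p_\sigma(0)|(H_\sigma)_{ij}(0)|
\le\sigma^{-2}\int|x|^2e^{-|x|^2/(2\sigma)}\mu(dx)
\le Cp_*\lesssim\delta,
$$

which proves (11). Assume from now on that $p_*\ge\eta$, and put $N=\lfloor\log(p_*/\eta)\rfloor\le L$. Thus

$$
\eta\le p_*e^{-N}<e\eta. \tag{14}
$$

Define the coordinate slices and their product by

$$
q_i(z_i)=\frac{p(z_ie_i)}{p_*},\qquad
q(z)=p_*\prod_iq_i(z_i),\qquad
u=\log\frac pq .
$$

We have $q_i=\nu_i*\varphi$, where $\nu_i$ is the $i$th marginal of $p_*^{-1}\prod_{j\ne i}\varphi(x_j)\,\mu(dx)$. Hence $q=\nu*\varphi$ for the product measure $\nu=p_*\bigotimes_i\nu_i$.

The function $u$ vanishes on the coordinate axes, and $\partial_Su=\partial_S\ell$ for $|S|\ge2$. Integrating along the segment from $z_ie_i$ to $z$ gives

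$$
|\partial_iu(z)|\le\sum_{j\ne i}|z_j|\sup_{[z_ie_i,\,z]}|H_{ij}|. \tag{15}
$$

For integers $0\le l\le N$, let $I_{i,l}$ be the connected component of $\{q_i\ge e^{-l}\}$ containing $0$. On this interval $p(z_ie_i)\ge\eta>2\delta$, so (7) shows that its length is at most $4L^2$. By continuity, $q_i=e^{-l}$ at its endpoints. Put $M_{i,l}=\max_{I_{i,l}}q_i$.

For $r\in\mathbb Z_{\ge0}^n$ with $|r|:=\sum_ir_i\le N$, let $\mathcal B_r=\prod_iI_{i,r_i}$. By (14), $q\ge\eta$ on this box.

**Lemma C.2.** *For a suitable $C_1$, we have $|u|\le1$ on each $\mathcal B_r$. Moreover, if $z\in\mathcal B_r$ and $z_j=0$ for all $j\notin S$, then*

$$
q(z)\,\big|\partial_S(e^u-1)(z)\big|\lesssim\delta. \tag{16}
$$

*Proof.* Suppose that $|u|\le1$ on $\rho\mathcal B_r$, where $0\le\rho\le1$. There $p\ge\eta/e$. Lemma A.2, (15), and one further integration give $|u|\le CL^C\delta/\eta$ on $\rho\mathcal B_r$, with $C$ independent of $C_1$. Choose $C_1$ so that this is at most $1/2$. Continuity in $\rho$, starting from $u(0)=0$, proves the first assertion.

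It follows from Lemma A.2 and (15) that $|\partial_Tu|\lesssim\delta/\eta\le1$ on $\mathcal B_r$ for every nonempty $T$.

The left side of (16) vanishes if $|S|\le1$. For $|S|\ge2$, use

$$
\partial_Se^u=e^u\sum_{\pi}\prod_{T\in\pi}\partial_Tu,
$$

where $\pi$ ranges over the partitions of $S$. If $\pi$ has a block $T$ with $|T|\ge2$, then $qe^u|\partial_Tu|=p|\partial_T\ell|\lesssim\delta$, and all other factors are $\lesssim1$.

It remains to treat the partition into singletons. On the segment from $z_ie_i$ to $z$, we have $q\ge p_*q_i(z_i)\prod_{j\in S\setminus\{i\}}e^{-r_j}$. Thus (15) gives

$$
|\partial_iu(z)|\lesssim\frac{\delta}{p_*\,q_i(z_i)\prod_{j\in S\setminus\{i\}}e^{-r_j}} .
$$

Since $q(z)=p_*\prod_{i\in S}q_i(z_i)$, multiplication yields

$$
q(z)\prod_{i\in S}|\partial_iu(z)|
\lesssim\delta\Big(\frac{\delta}{p_*\prod_{j\in S}e^{-r_j}}\Big)^{|S|-1}
\le\delta . \qquad∎
$$

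For $|r|\le N$ and $\phi(x)=\prod_i\phi_i(x_i)$, this lemma implies two bounds. In each, the $i$th factor is measured using $q_i$:

$$
\Big|\int\phi\,d(\mu-\nu)\Big|\le4p_*\prod_i\|\phi_i\|_{I_{i,r_i},0}, \tag{17}
$$

$$
\Big|\int\phi\,d(\mu-\nu)\Big|\lesssim\delta\prod_i\|\phi_i\|_{I_{i,r_i},1}. \tag{18}
$$

Indeed, the function $x\mapsto\prod_i\varphi(z_i-x_i)/q_i(z_i)$ has integral $p_*e^{u(z)}$ against $\mu$ and $p_*$ against $\nu$. This proves (17), since $e^u+1\le4$ on $\mathcal B_r$.

For (18), multiply the representations (12). Let $S$ be the set of coordinates in which the integral term is selected. The corresponding contribution is

$$
\prod_{j\notin S}\alpha_j
\int\prod_{i\in S}\beta_i(z_i)\,
\big[q\,\partial_S(e^u-1)\big](z_S,0)\,dz_S .
$$

Apply (16) and sum over $S$.

### C.3 Combining the coordinates

For each $i$, choose $\psi_i$ to be one of the two functions in Section C.1. Lemma C.1 applies on $I_{i,l}$, because $M_{i,l}e^l\le e^N/p_*\le1/\eta\le e^L$. Call the resulting function $\widetilde\psi_{i,l}$, and set

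$$
A_{i,l}=(M_{i,l}e^l)^{1-\sigma},\qquad
g_{i,l}=\widetilde\psi_{i,l}-\widetilde\psi_{i,l-1},\qquad
h_{i,l}=\psi_i-\widetilde\psi_{i,l},
$$

with $\widetilde\psi_{i,-1}=0$. The intervals $I_{i,l}$ and the numbers $A_{i,l}\ge1$ increase with $l$. Hence

$$
\|g_{i,l}\|_{I_{i,l},1}\lesssim A_{i,l},\qquad
\|g_{i,l}\|_{I_{i,l},0}+\|h_{i,l}\|_{I_{i,l},0}\lesssim A_{i,l}e^{-l},\qquad
\|\psi_i\|_{I_{i,0},0}\lesssim A_{i,0}.
$$

For $|r|\le N$, Lemma C.2 and $p\le1$ give $p_*\prod_iM_{i,r_i}=\max_{\mathcal B_r}q\le e$. Therefore

$$
\prod_iA_{i,r_i}\le\Big(\frac{e}{p_*e^{-|r|}}\Big)^{1-\sigma}\le e\,\eta^{\sigma-1}. \tag{19}
$$

Now substitute $\psi_j=\sum_{r_j=0}^{N'}g_{j,r_j}+h_{j,N'}$ successively for $j=1,\dots,n$, where $N'=N-r_1-\dots-r_{j-1}$. This gives the exact Smolyak-type identity

$$
\bigotimes_i\psi_i
=\sum_{|r|\le N}\bigotimes_ig_{i,r_i}
+\sum_{j=1}^n\ \sum_{r_1+\dots+r_j=N}
\Big(\bigotimes_{i<j}g_{i,r_i}\Big)\otimes h_{j,r_j}\otimes\Big(\bigotimes_{i>j}\psi_i\Big).
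$$

It has at most $(n+1)(N+1)^n\lesssim1$ terms. Integrate it against $\mu-\nu$.

By (18) and (19), each term of the first sum contributes $\lesssim\delta\eta^{\sigma-1}\le\delta^\sigma$. For a term of the second sum, put $r_i=0$ for $i>j$. By (17), (19), and (14), it contributes

$$
\lesssim p_*e^{-N}\eta^{\sigma-1}\lesssim\eta^\sigma\lesssim\delta^\sigma.
$$

Define $m_S=\int\big(\prod_{i\in S}x_i\big)e^{-|x|^2/(2\sigma)}\mu(dx)$, and define $\overline m_S$ in the same way using $\nu$. We have proved that

$$
|m_S-\overline m_S|\lesssim\delta^\sigma\qquad\text{for every }S. \tag{20}
$$

If $m_\varnothing=p_\sigma(0)\le\delta^\sigma$, then (11) follows from Lemma A.1 and (6). Otherwise Lemma A.1 gives $|m_S|\lesssim m_\varnothing$. Since $\nu$ is a product, $\overline m_\varnothing\overline m_{\{i,j\}}=\overline m_{\{i\}}\overline m_{\{j\}}$. Thus (20) implies

$$
\sigma^2p_\sigma(0)|(H_\sigma)_{ij}(0)|
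=\frac{|m_\varnothing m_{\{i,j\}}-m_{\{i\}}m_{\{j\}}|}{m_\varnothing}
\lesssim\delta^\sigma+\frac{\delta^{2\sigma}}{m_\varnothing}
\lesssim\delta^\sigma .
$$

This proves (11) and completes the proof of Proposition A.3. ∎

## D Proof of Theorem 3.1(ii)

Keep the normalization of Appendix A and translate so that $\mathbb EX=0$. In this appendix, constants depend only on $n$. Put

$$
M=\mathbb E|X|^2,\qquad L=\log(1/\varepsilon),\qquad \rho=a\sqrt L,
$$

where $a=a(n)>0$ is small. We must prove that $W_1(\mu,Q_U)\le C(1+M)/\rho$.

The trivial bound $W_1(\mu,Q_U)\le2\sqrt M$ handles bounded $L$ and the case $M>\rho^2/16$. Assume that neither applies. Markov's inequality then gives $\mu(|x|\le\rho/2)\ge3/4$, so $p\ge e^{-C\rho^2}$ on $\mathcal K=[-\rho,\rho]^n$.

**Analytic continuation.** Define $q=\nu*\varphi$ and $u$ from the slices through $0$, as in Section C.2. The mass of $\nu$ is at most $p(0)^{1-n}\le e^{C\rho^2}$. Lemma A.2 and (15) give $|u|\lesssim\varepsilon e^{C\rho^2}$ on $\mathcal K$. For small $a$ and large $L$, it follows that $|p-q|\le\varepsilon^{1/2}$ on $\mathcal K$.

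The function $p-q$ is entire. Since $|\varphi(z-x)|\le e^{|\operatorname{Im}z|^2/2}$ for the holomorphic extension of $\varphi$, it is bounded by $e^{C\rho^2}$ on the polydisc of radius $4\rho$.

We use the following case of the two-constants theorem (Ransford, 1995, Section 4.3). There is an absolute $\beta_0\in(0,1)$ such that a holomorphic function bounded by $B$ on $\{|w|<4\}$, and by $b\le B$ on $[-1,1]$, is bounded by $b^{\beta_0}B^{1-\beta_0}$ on $\{|w|\le2\}$.

Apply this in each variable and put $\beta=\beta_0^n$. After decreasing $a$ if necessary,

$$
|(p-q)(y+\mathrm i\xi)|\le\varepsilon^{\beta/2}e^{C\rho^2}\le\varepsilon^{\beta/4}
\qquad(y,\xi\in\mathcal K). \tag{21}
$$

**A product cutoff.** The function $\chi(x)=\mathbb P(x+G\in\mathcal K)$ is a product over coordinates. Markov's inequality gives $1-\chi(x)\le(|x|+\sqrt n)/\rho$. Hence $Z=\int\chi\,d\mu\ge1/2$ for large $L$. The probability measure $\mu'=\chi\mu/Z$ has second moment at most $2M$. By Kantorovich duality,

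$$
W_1(\mu,\mu')\le2\int|x|\big[(1-\chi)+(1-Z)\big]d\mu\le C(1+M)/\rho. \tag{22}
$$

Integrate the identity

$$
\int e^{\mathrm i\xi\cdot x}\varphi(y-x)\,(\mu-\nu)(dx)
=e^{\mathrm i\xi\cdot y-|\xi|^2/2}(p-q)(y+\mathrm i\xi)
$$

over $y\in\mathcal K$. By (21), the Fourier transforms of $\chi\mu$ and of the product measure $\chi\nu$ differ by at most $C\rho^n\varepsilon^{\beta/4}$ on $\mathcal K$. This includes their total masses, so a bound of the same form holds after normalization.

Let $\pi'$ be the product of the marginals of $\mu'$. Restricting the preceding comparison to each coordinate axis and multiplying gives

$$
|\widehat{\mu'}-\widehat{\pi'}|\le C\rho^n\varepsilon^{\beta/4}\quad\text{on }\mathcal K.
$$

**Smoothing.** Let $W$ have density proportional to $\prod_i(\sin(w_i/4)/w_i)^4$. It has finite second moment, and its characteristic function is supported in $[-1,1]^n$. Adding an independent copy of $W/\rho$ moves each of $\mu'$ and $\pi'$ by at most $C/\rho$ in $W_1$.

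By Fourier inversion, the resulting densities $f$ and $g$ differ uniformly by at most $C\rho^{2n}\varepsilon^{\beta/4}$. Split $\int|x||f-g|$ at $|x|=\rho$ and use second moments outside. This gives

$$
W_1(\mu',\pi')\le C\rho^{3n+1}\varepsilon^{\beta/4}+C(1+M)/\rho\le C'(1+M)/\rho.
$$

Coupling coordinates separately gives $W_1(\pi',Q_I)\le nW_1(\mu',\mu)$. Together with (22), this proves the claim when $k=n$.

**Normal coordinates.** Let $i>k$ and let $X'$ be an independent copy of $X$. Since $p\le1$ and $\mathbb E\operatorname{Var}(X_i\mid Y_1)\le\varepsilon$,

$$
C\varepsilon\ge\int p(y)^2\operatorname{Var}(X_i\mid Y_1=y)\,dy
=\frac{\pi^{n/2}}2\,\mathbb E\big[(X_i-X_i')^2e^{-|X-X'|^2/4}\big].
$$

Splitting at $|X-X'|=\sqrt L$ yields

$$
\mathbb E|X_i|\le\mathbb E|X_i-X_i'|\le C\varepsilon^{3/8}+2M/\sqrt L.
$$

Finally, $W_1(Q_I,Q_U)\le\sum_{i>k}\mathbb E|X_i|$. Restoring the scale $t$ proves (4). ∎

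## E Proof of the Commutation Certificate

**Lemma E.1.** *Let $\mathcal F$ be a family of real symmetric $n\times n$ matrices with $\|[A,B]\|\le\kappa$ for all $A,B\in\mathcal F$. In some orthonormal basis, every off-diagonal entry of every member has absolute value at most $C_n\sqrt\kappa$.*

*Proof.* We use induction on $n$. If every member has its spectrum in an interval of length $\sqrt\kappa$, any orthonormal basis works.

Otherwise some $A\in\mathcal F$ has a spectral gap larger than $\sqrt\kappa/n$. Let $\Pi$ project onto its eigenspaces above the gap. In an eigenbasis of $A$, we have $[A,B]_{ab}=(\lambda_a-\lambda_b)B_{ab}$. Hence

$$
\|\Pi B\Pi^\perp\|\le n\sqrt\kappa\qquad(B\in\mathcal F).
$$

Moreover,

$$
[\Pi B\Pi,\Pi B'\Pi]=\Pi[B,B']\Pi-\Pi B\Pi^\perp B'\Pi+\Pi B'\Pi^\perp B\Pi
$$

has norm at most $(1+2n^2)\kappa$. The same holds for $\Pi^\perp$. Apply the induction hypothesis on both subspaces and join the two bases. ∎

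*Proof of Corollary 3.2.* Apply the lemma to

$$
\mathcal F=\big\{\mathbb E[g(Y_t)J_t(Y_t)]:g\text{ measurable},\ |g|\le1\big\}.
$$

This family depends only on the law of $J_t(Y_t)$. By bilinearity, its commutators have norm at most $\mathcal C(t)$.

Let $V$ be the resulting basis. For $i\ne j$, choosing $g(y)=\operatorname{sign}(v_i^\top J_t(y)v_j)$ shows that $\mathbb E|v_i^\top J_t(Y_t)v_j|\le C_n\sqrt{\mathcal C(t)}$. Thus $\mathcal D_V(t)\le C_n'\sqrt\varepsilon$.

For small $\varepsilon$, apply Theorem 3.1. For $\varepsilon$ bounded below, use $\mathcal D_V\le n$ and $W_1(P,Q_V)\le2\sqrt{\operatorname{Var}(X)}$. ∎

## F Proofs of Sharpness and Limits

Fix unit vectors $a,b$ at angle $\pi/3$. The matrices $aa^\top$ and $bb^\top$ do not commute. By compactness of $O(n)$,

$$
\min_{V\in O(n)}\max\big\{\operatorname{dist}(aa^\top,\mathcal A_V),\operatorname{dist}(bb^\top,\mathcal A_V)\big\}>0. \tag{23}
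$$

Completing a frame cannot increase its defect, so it suffices to prove lower bounds over $O(n)$. For any scalar $\alpha$, we also have

$$
\mathbb E\|J_t(Y_t)-\alpha I\|\le\varepsilon/2
\quad\Longrightarrow\quad
\max_V\mathcal D_V(t)\le\varepsilon
\ \text{ and }\ \mathcal C(t)\le\varepsilon^2. \tag{24}
$$

### F.1 Proof of Proposition 4.1

**Higher noise.** Let $X$ be uniform on $\{0,2Ra,2Rb\}$, with $R\to\infty$. The nearest-vertex estimator errs with probability at most $2e^{-R^2/(2t^2)}$, and its squared error is then $4R^2$. Therefore

$$
\mathbb E\|J_t(Y_t)\|\le\mathbb E\operatorname{tr}J_t(Y_t)\le8R^2t^{-2}e^{-R^2/(2t^2)}. \tag{25}
$$

Take $\varepsilon$ to be twice the right side and apply (24).

Within distance $1/R$ of $Ra$, the squared distances to the three vertices are $R^2+O(1)$, $R^2+O(1)$, and $3R^2+O(1)$. On this ball,

$$
J_s(y)=w(y)R^2aa^\top+o(1),\qquad w(y)\ge c>0.
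$$

The ball has $Y_s$-probability at least $cR^{-n}e^{-R^2/(2s^2)}$. The same statements hold with $b$ in place of $a$. By (23),

$$
\min_V\mathcal D_V(s)\ge cR^{2-n}e^{-R^2/(2s^2)}
\ge\varepsilon^{t^2/s^2}/\log^C(1/\varepsilon).
$$

**Lower noise.** Let $X$ have density

$$
1+\tfrac14\sin(m\,a\cdot x)+\tfrac14\sin(m\,b\cdot x)
$$

relative to $\mathcal N(0,m^2I)$, with $m\to\infty$. For $r\in\{s,t\}$, put

$$
\alpha_r=\frac{m^2}{m^2+r^2},\qquad
\delta_r=\tfrac14e^{-\alpha_rm^2r^2/2}\asymp e^{-m^2r^2/2},\qquad
S_{a,r}(y)=\sin(\alpha_rm\,a\cdot y).
$$

Under the Gaussian reference law, the posterior is $\mathcal N(\alpha_ry,\alpha_rr^2I)$. Hence $Y_r$ has density $1+\delta_r(S_{a,r}+S_{b,r})$ relative to $\mathcal N(0,(m^2+r^2)I)$. Differentiating the log-density gives, uniformly in $y$,

$$
J_r=\alpha_rI-r^2\alpha_r^2m^2\delta_r\big(S_{a,r}\,aa^\top+S_{b,r}\,bb^\top\big)+O(m^2\delta_r^2).
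$$

Thus (24) applies with $\varepsilon=Cm^2\delta_t$.

Under the law of $Y_s$, we have $\mathbb ES_{a,s}^2\to1/2$ and $\mathbb ES_{a,s}S_{b,s}\to0$. Distance to $\mathcal A_V$ is a seminorm that vanishes on $I$. Therefore, uniformly in $V$,

$$
\mathcal D_V(s)\ge\operatorname{dist}\big(\mathbb E[S_{a,s}J_s],\mathcal A_V\big)
\ge cm^2\delta_s\big(\operatorname{dist}(aa^\top,\mathcal A_V)-o(1)\big).
$$

The same holds for $b$. By (23), $\min_V\mathcal D_V(s)\ge c'm^2\delta_s\ge c''\varepsilon^{s^2/t^2}$ when $s<t$. ∎

### F.2 Proof of Proposition 4.2

Put $R=2\sqrt{\log(1/\varepsilon)}$ and $w=c_0M/R^2$, where $c_0\le1/8$ is a small constant depending on $n$. Give the points $0,2Ra,2Rb$ the weights $1-2w,w,w$. Then $\operatorname{Var}(X)\le8R^2w\le M$. The bound (25) holds for arbitrary weights, so (24) gives the required defect bounds.

Fix $V\in O(n)$. By (23), one of $a,b$ has two coordinates in this frame, say $i$ and $j$, whose absolute values are at least some $c=c(n)>0$. The function $g(x)=\min\{|v_i^\top x|,|v_j^\top x|\}$ is 1-Lipschitz, and

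$$
\int g\,dP\ge2cRw,\qquad \int g\,dQ_V\le2R(2w)^2.
$$

For small $c_0$, this gives $W_1(P,Q_V)\ge cRw$.

If $Q$ is any product law in the frame $V$, coupling coordinates separately gives $W_1(Q_V,Q)\le nW_1(P,Q)$. Hence $W_1(P,Q)\ge cRw/(n+1)$, which is the stated bound. ∎

### F.3 Proof of Proposition 4.3

Put $\xi=m(1,-1)$ and $\zeta=m(1,1)$. The characteristic function of $X_m$ is

$$
\Phi_m(z)=\varphi(z)+\frac\lambda4\big[\varphi(z-\xi)+\varphi(z+\xi)-\varphi(z-\zeta)-\varphi(z+\zeta)\big].
$$

The five centers separate as $m\to\infty$. Therefore, uniformly in $z$,

$$
|\Phi_m(z)|\le\max\{\varphi(z),\lambda/4\}+o(1). \tag{26}
$$

Suppose that $\mathrm{TC}(V_m^\top X_m)\to0$ along a subsequence. Pinsker's inequality gives

$$
\Phi_m(z'+z'')-\Phi_m(z')\Phi_m(z'')\to0 \tag{27}
$$

uniformly for $z'$ on one axis of $V_m$ and $z''$ on the other.

Decompose $\xi=\xi'+\xi''$ along these axes, with $|\xi'|\ge|\xi''|$. Then $|\xi'|\ge m$, so (26) gives $|\Phi_m(\xi')|\le\lambda/4+o(1)$. Since $\Phi_m(\xi)\to\lambda/4$, (27) forces $|\Phi_m(\xi'')|\to1$. By (26), $\xi''\to0$.

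A quarter turn sends $\xi$ to $\zeta$. It sends $\xi'$ to a vector $\zeta'$ on the other axis, with $\zeta'-\zeta\to0$. Consequently,

$$
\Phi_m(\xi')\Phi_m(\zeta')\to-\lambda^2/16.
$$

But $\xi'+\zeta'=(2m,0)+o(1)$ is far from all five centers, so $\Phi_m(\xi'+\zeta')\to0$. This contradicts (27). ∎

### F.4 Proof of Proposition 4.4

Let $P$ be the equal mixture of a point mass at $0$ and $\mathcal N(0,\alpha I_n)$. At level $r$, let $w(y)$ be the posterior probability of the Gaussian component. Up to a scalar matrix,

$$
J_r(y)=\frac{\alpha^2}{r^2(\alpha+r^2)^2}\,w(y)(1-w(y))\,yy^\top .
$$

Let $\gamma_v$ be the density of $\mathcal N(0,vI_n)$. For a uniformly random unit vector $\omega$, the expectation $\mathbb E\|\operatorname{off}(\omega\omega^\top)\|$ lies between $(n-1)/(n+2)$ and $1$. Rotational invariance therefore gives

$$
\mathcal D_V(r)\asymp\int|y|^2\min\{\gamma_{r^2}(y),\gamma_{r^2+\alpha}(y)\}\,dy,
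$$

with constants independent of $n$ and $V$.

Put $x=\alpha/r^2$. The two densities cross at $|y|^2=nr^2\rho$, where $\rho=(1+x)\log(1+x)/x$. The chi-square large-deviation rate on either side of this sphere is $I(x)=(\rho-1-\log\rho)/2$. Hence

$$
\mathcal D_V(r)=\exp\{-nI(\alpha/r^2)+o(n)\}.
$$

As $x\downarrow0$, $I(x)\sim x^2/16$. For $s>t$ and a sufficiently small fixed $\alpha$, we thus have $I(\alpha/s^2)<(t^2/s^2)I(\alpha/t^2)$. The ratio $\mathcal D_V(s)/\mathcal D_V(t)^\theta$ then grows exponentially in $n$, whereas $\log(1/\mathcal D_V(t))$ grows linearly. No constant independent of $n$ can satisfy (3). ∎
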